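# OPTIMALITY-PRESERVING CONSTANT FOLDING TO A SIZE INDEPENDENT OF THE LINEAR PART

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jacobian of a numerical program can be accumulated by applying the chain rule to its computational graph. Linear operations contribute edges with constant labels. Naumann and Utke proposed local rules that fold such edges at compile time and are meant to preserve the optimal cost of face elimination. These rules can leave arbitrarily large linear subgraphs untouched. We show that one of them can also increase the optimal cost.

We give a global folding algorithm that has neither defect. Our cost is the number of run-time multiplications, where additions, and hence multiplications by the integers that arise from unit labels, are free. Let $t$ be the number of vertices that are inputs, outputs, or endpoints of edges with variable labels. Every computational graph is replaced by an equivalent one whose size is bounded in terms of $t$ alone and whose optimal face elimination cost is no larger. If the optimum is taken over all chain-rule programs instead, then constant vertex eliminations suffice, and at most $t+t^3/2$ vertices remain. The running times are polynomial in the size of the graph, with an exponent independent of $t$. They are triply and doubly exponential in $t$, respectively.

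**Key words.** Jacobian accumulation, linearities, constant folding, face elimination, kernelization

**AMS subject classifications.** 90C27, 65D25, 68Q27

## 1. The Problem.

Let a function $f:\mathbb R^n\to\mathbb R^m$ be given by a numerical program. Automatic differentiation [6] represents the program by a directed acyclic graph (DAG) $G=(V,E)$ whose edges carry local partial derivatives. An entry of the Jacobian is the sum, over all paths from an input to an output, of the products of the labels. We seek to evaluate these sums with few run-time multiplications.

Call a vertex a *terminal* if it is an input, an output, or an endpoint of an edge with a variable label. All other vertices are *linear*. With $k$ variable edges, the number of terminals is
$$t\le n+m+2k .$$
All linear vertices can be eliminated at compile time, but doing so may be expensive later. Take
$$s=\sum_{i=1}^r\varphi_i(x),\qquad y=\sum_{j=1}^r\psi_j(s+j)$$
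with nonlinear elementals $\varphi_i,\psi_j$. The derivative $(\sum_i\varphi_i')(\sum_j\psi_j')$ takes one multiplication. Once the linear vertex $s$ is eliminated, the graph contains $r$ internally disjoint paths with two variable edges each, and every elimination sequence needs at least $r$ multiplications. The problem is therefore to decide which linear vertices to keep.

Naumann and Utke [11] call a folding *optimality preserving* if it does not increase the optimal cost of face elimination [10]. Their main result (Algorithm 3 and Propositions 1–3) asserts this property for several rules that act at vertices with a single predecessor or successor. Mosenkis and Naumann [9] study further optimality-preserving eliminations. For vertex elimination, Bentert et al. [1] prove NP-completeness, give an exact algorithm exponential in $|V|$, and give a rule for false twins. The exact solvers of Crane et al. [3] remove vertices of Markowitz degree one in advance. To our knowledge, no earlier result bounds the reduced graph independently of the number of linear vertices.

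We obtain such a bound for all DAGs. Write $\operatorname{face}(G)$ for the optimal cost of face elimination, and $\operatorname{opt}(G)\le\operatorname{face}(G)$ for the optimal cost of an arbitrary chain-rule program. Section 2 defines both. The cost is the count of variable multiplications from [11], with label categories propagated syntactically and with one change: sums of trivial labels $\pm1$ remain trivial. Without this change no bound in terms of $t$ is possible (Section 4.3). Put
$$\Gamma(t)=2^{2^{t^\kappa}}$$
for a sufficiently large absolute constant $\kappa$. In running times, an arithmetic operation on constants counts as one step.

**THEOREM 1.** *In time $2^{\Gamma(t)}+\Gamma(t)|V|^{O(1)}$ one can compute a graph $G'$ with the same Jacobian as $G$, with at most $\Gamma(t)$ edges, and with*
$$\operatorname{face}(G')\le\operatorname{face}(G).$$
*The variable edges of $G'$ are those of $G$, and their labels change only by additive constants. All other labels of $G'$ are compile-time constants.*

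The graph in Theorem 1 is not produced by eliminations alone: constants are regrouped and unit edges are inserted. For chain-rule programs, eliminations suffice and the result is much smaller.

**THEOREM 2.** *In time $\Gamma(t)|V|^{O(1)}$ one can find a set of at most $3\operatorname{opt}(G)\le t^3/2$ linear vertices such that eliminating all other linear vertices gives a graph $G'$ with*
$$\operatorname{opt}(G')=\operatorname{opt}(G).$$
*An optimal chain-rule program for $G'$ is found within the same time.*

A standard device [4] turns these into reductions that run in polynomial time for all $t$. If $|E|\le2^{\Gamma(t)}$, return $G$. Otherwise the running time in Theorem 1 is polynomial. The output thus has at most $\min\{|E|,2^{\Gamma(t)}\}$ edges. Theorem 2 gives $\min\{|E|,\Gamma(t)\}$ in the same way.

The closest work in method is the parameterized algorithm of Kratsch et al. [8] for multicut in DAGs. We share with it the use of important separators and the preference for solutions that come early in a topological order. Our exchange argument is different, because it must preserve a sum in which every path is counted exactly once.

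Section 2 fixes the model and collects tools. Section 3 contains the algorithms and their proofs. Section 4 gives three examples, including a counterexample to Proposition 1 of [11]. Section 5 discusses the limits of the results.

## 2. Background.

### 2.1. Categories and Cost.

Graphs are simple DAGs without isolated vertices. The inputs $X$ are the vertices without predecessors, and the outputs $Y$ are those without successors. The terminals form the set $T$, and $L=V\setminus T$.

Every edge has a declared *class* $\operatorname{cl}(e)$: 0 for *trivial*, 1 for *constant*, and 2 for *variable*. A trivial label must be an integer. Multiplication by an integer can be carried out by additions and sign changes, neither of which is counted in [11]. A path is *linear* if it has no variable edge.

A *path sum* from $u$ to $w$ is a formal sum of $u$–$w$ paths with nonnegative integer coefficients. Paths of length zero are allowed. The class of a path or path sum is the largest class of an edge occurring in it, or 0 if there is none. Path sums with the same ends can be added. A sum from $u$ to $v$ can be multiplied by a sum from $v$ to $w$ by concatenating paths. We call $v$ the *pivot* and $u,v,w$ the *corners* of this product. The product is *paid* if one factor has class 2 and the other has class at least 1. All other operations are free.

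A *chain-rule program* starts from the edges, the paths of length zero, and zero. Using sums and products, it computes the sum of all $x$–$y$ paths for every $x\in X$ and $y\in Y$. Its cost is the number of paid products, and $\operatorname{opt}(G)$ is the least cost of such a program.

### 2.2. Elimination Methods.

Face elimination acts on the directed line graph of $G$, extended by one boundary node for each input and output. We speak of its *nodes* and *arcs*. Each nonboundary node carries a path sum, initially one edge of $G$. A *face* is an arc between nonboundary nodes. Two nonboundary nodes are *twins* if they have the same predecessors and the same successors. There are two operations.

**(E)** Eliminate a face $(g,h)$. Create a node $gh$ with the predecessors of $g$ and the successors of $h$, and delete the arc $(g,h)$. Delete $g$ if it has no successor left, and $h$ if it has no predecessor left.

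**(M)** Merge two twins into one node carrying their sum.

The standard rule [10, 11] is (E), followed by merging the product and each surviving factor with its twin, if it has one. A sequence is *complete* if it leaves no face. The least number of paid products in a complete standard sequence is $\operatorname{face}(G)$. An arbitrary sequence of operations (E) and (M) is called *relaxed*.

Both operations preserve the following facts. Every nonboundary node carries a nonzero path sum, and arcs join nodes with matching ends. Every node lies on a path between boundary nodes. Expanding the products along all such paths yields each $X$–$Y$ path of $G$ exactly once. In particular, a complete sequence is a chain-rule program.

**PROPOSITION 1.** *Every complete relaxed sequence costs at least $\operatorname{face}(G)$.*

*Proof.* The standard rule leaves no twins. There are none initially, since twins have the same ends. In a step on $(g,h)$, nodes other than $g,h,gh$ remain distinguishable: a deleted factor that told two of them apart is replaced in this role by $gh$, and a merged node by the result of the merge. The three exceptional nodes have different pairs of ends and are tested by the rule.

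Given a relaxed sequence, we maintain a standard sequence whose current graph embeds as an induced subgraph of the current relaxed graph. The embedding fixes boundary nodes, and no node has a larger class than its image.

Suppose the relaxed sequence eliminates $(g,h)$. If both nodes are in the image, eliminate the corresponding face, at no greater cost. Whenever the standard rule then merges two nodes, retain the image of the one with the larger class. If $g$ or $h$ is outside the image, do nothing. No node of the image is deleted in this case, because each has a predecessor and a successor in the image.

Suppose the relaxed sequence merges twins. At most one of them is in the image, and we replace it by the merged node.

At the end the relaxed graph has no face, so neither has the standard graph. □

Eliminating a vertex amounts to eliminating all faces with that pivot and merging twins. The linear vertices can be eliminated for free. Eliminating the remaining intermediate vertices takes at most one product per triple of terminals. Hence
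$$\operatorname{opt}(G)\le\operatorname{face}(G)\le\binom t3 .\tag{2.1}$$
We put $q=t^3$. The paid products of an optimal program or sequence have at most $q$ corners altogether.

### 2.3. Separators.

Let $P,Q$ be disjoint vertex sets of a digraph. A $P$–$Q$ *separator* is a vertex set disjoint from $P\cup Q$ that meets all $P$–$Q$ paths. We use the enumeration of important separators [2, Section 4] in the following form.

**(S)** In time $4^p$ times a polynomial one can list at most $4^p$ separators of size at most $p$ with this property: for every separator $S$ of size at most $p$, some listed separator leaves reachable from $P$ all vertices that $S$ leaves reachable.

We also need a form of Marx's anti-isolation lemma; see [12, Lemma 4.3]. A weak bound suffices and has a short proof.

**PROPOSITION 2.** *Let $u_1,\dots,u_N,z$ be vertices of a digraph, and let $S_1,\dots,S_N$ be sets of at most $p$ vertices. Suppose that a $u_j$–$z$ path avoiding $S_i$ exists if and only if $i=j$. Then $N<3(p^2)!$.*

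*Proof.* Let $\pi_i$ be a $u_i$–$z$ path avoiding $S_i$. For $l\ne i$, let $b_i(l)$ be its first vertex in $S_l$. Number the elements of each set. Color the pair $i<l$ by the numbers of $b_i(l)$ in $S_l$ and of $b_l(i)$ in $S_i$.

If $N\ge3(p^2)!$, there is a monochromatic triangle $i<j<l$ [5]. Then $b_j(l)=b_i(l)$ and $b_j(i)=b_l(i)$. By symmetry, assume that $\pi_j$ meets $S_l$ no later than $S_i$. Follow $\pi_j$ to $b_j(l)$ and continue along $\pi_i$. This avoids $S_i$, a contradiction. □

## 3. Folding Large Linear Parts.

We first compute a short catalogue of vertex sets that can stand in for every choice of at most $q$ retained linear vertices. This step does not depend on the elimination method. We then show, for each of the two optima, that $q$ retained vertices are enough.

### 3.1. Representations.

For $W\subseteq L$, let $G_W$ be the result of eliminating $L\setminus W$. For $a,b\in T\cup W$, let $\Pi_W(a,b)$ be the set of $a$–$b$ paths of positive length with no interior vertex in $T\cup W$. The graph $G_W$ has the edge $(a,b)$ exactly when this set is nonempty. The label and class of the edge are those of the sum of these paths.

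Let $D$ be a graph that contains $T$ and has the same inputs, outputs, and variable edges as $G$. We say that $D$ *represents* $G$, and write $D\preceq G$, if the following data exist. There is a map $\lambda:V(D)\to V$ fixing $T$. For each edge $(a,b)$ of $D$ there is a path sum $C(a,b)$ of $G$ from $\lambda(a)$ to $\lambda(b)$. They satisfy:

1. For a variable edge $e$, the sum $C(e)$ is $e$ plus linear paths. For any other edge, $\operatorname{cl}(C(e))\le\operatorname{cl}(e)$.
2. For all $x\in X$ and $y\in Y$, substituting $C$ into the sum of all $x$–$y$ paths of $D$ gives the sum of all $x$–$y$ paths of $G$.

Labeling $D$ with the values of $C$ gives a graph with the Jacobian of $G$. The relation $\preceq$ is transitive, and $G_W\preceq G$. Each $C(e)$ can be computed for free, and substitution does not raise classes. Therefore
$$D\preceq G\quad\Longrightarrow\quad\operatorname{opt}(G)\le\operatorname{opt}(D).\tag{3.1}$$

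To pass from $G$ to $G_W$, choose in each nonempty $\Pi_W(a,b)$ a path $r(a,b)$ of maximum class. Extend $r$ to paths of $G_W$ by concatenation. For a path sum $g$ of $G$ with ends in $T\cup W$, define its *restriction* $g^r$ by giving each path $\pi$ of $G_W$ the coefficient that $r(\pi)$ has in $g$.

Restriction preserves sums, does not raise classes, and fixes variable edges. It preserves products with corners in $T\cup W$, since $r(\pi)$ visits a vertex of $T\cup W$ exactly when $\pi$ does. It maps the sum of all $x$–$y$ paths of $G$ to that of $G_W$. Restricting every $C(e)$ thus gives
$$D\preceq G\ \text{ with }\ \lambda(V(D))\subseteq T\cup W\quad\Longrightarrow\quad D\preceq G_W.\tag{3.2}$$

### 3.2. A Catalogue of Folds.

Number the linear vertices $1,\dots,\ell$ in topological order. For subsets of $L$, write $A'<A$ if every element of $A'$ precedes every element of $A$. We develop a test that allows part of a retained set to be moved to earlier vertices.

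Fix $\tau\le\ell$ and $F\subseteq\{1,\dots,\tau\}$. Obtain a network $H$ from $G$ by deleting the variable edges and splitting each vertex of $T\cup F$ into a *source*, which keeps the outgoing edges, and a *sink*, which keeps the incoming edges. Sources and unsplit vertices up to $\tau$ are *early*. All other vertices are *late*. No edge leads from a late vertex to an early one.

Let $A\subseteq L\setminus F$ be a set of early vertices with $|F|+|A|\le q$. An *index* is a source or one of the numbers $1,\dots,|A|$. Put $A(a)=a$ for a source $a$, and let $A(i)$ be the $i$th element of $A$. A *type* is a map from indices to $\{-1,0,1\}$. There are at most $M=3^{t+q}$ types. Below, a maximum over no paths is $-1$.

- The type $\theta_A(u)$ of an early vertex $u$ assigns to $a$ the maximum class of an $A(a)$–$u$ path in which no vertex after the first belongs to $A$.
- The *shape* of $A$ consists of $|A|$ and, for all indices $a,b$, the maximum class of an $A(a)$–$A(b)$ path of positive length with no interior vertex in $A$.
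- An *$(A,\theta)$-stop* of a path is a vertex $A(a)$ on it such that the rest of the path, from $A(a)$ on, has class at most $\theta(a)$.
- $R_A(u)$ is the set of types $\theta$ for which every path from a source to $u$ has an $(A,\theta)$-stop.

Thus $\theta\in R_A(u)$ allows the tangent at $u$ to be written as a combination of the tangents at the vertices $A(a)$, with coefficient classes bounded by $\theta$. We need two facts:
$$\theta_A(u)\in R_A(u),\qquad R_A(u)\text{ depends only on }\theta_A(u)\text{ and the shape of }A.\tag{3.3}$$
For the first, take the last vertex of the form $A(a)$ on the path. For the second, cut a path at all vertices of $A$. The shape and $\theta_A(u)$ determine which index sequences occur. The pieces can be chosen independently, and raising their classes can only destroy stops. Hence only their maximum classes matter.

Define an auxiliary digraph $\hat H$. Its vertices are the early vertices and the pairs $(z,\gamma)$ with $z$ late and $\gamma\in\{0,1\}$. An edge $(u,z)$ from an early to a late vertex gives the arcs
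$$u\to(z,\gamma)\qquad\text{for }\gamma\le\operatorname{cl}(u,z).$$
An edge $(y,z)$ between late vertices gives the arcs
$$(y,\gamma)\to(z,\gamma')\qquad\text{for }\gamma'\le\max\{\gamma,\operatorname{cl}(y,z)\}.$$
The second coordinate is thus a lower bound on the class of the path traversed so far.

Let $A,A'$ have the same shape. For an early vertex $u$, put
$$Q(u)=\{u^*\text{ early}:\theta_A(u^*)\in R_{A'}(u)\}.$$
Call $u$ *exposed* if, for some $\hat z=(z,\gamma)$ with $z$ a sink, some $Q(u)$–$\hat z$ separator in $\hat H$ of size at most $2q$ misses a $u$–$\hat z$ path. We say that $A'$ *replaces* $A$ if they have the same shape and no early vertex is exposed.

This relation can be tested in time $2^{t^{O(1)}}|V|^{O(1)}$. Types and shapes come from a topological sweep, the sets $R_{A'}(u)$ from the proof of (3.3), and exposure from (S) applied to the reverse of $\hat H$ with $P=\{\hat z\}$.

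**ALGORITHM 1 (catalogue).** Start with $\mathcal A=\{\emptyset\}$. For $v=1,\dots,\ell$ do the following.

(1) For each $W\in\mathcal A$ with $|W|<q$, add $W\cup\{v\}$ to $\mathcal A$.

(2) Look for $W,W'\in\mathcal A$, a common initial segment $F$ of these sets, and $\tau\le v$ such that
$$A=(W\setminus F)\cap[1,\tau],\qquad A'=(W'\setminus F)\cap[1,\tau]$$
are nonempty, $A'<A$, and $A'$ replaces $A$. If they exist, change $W$ to $(W\setminus A)\cup A'$, discard duplicates, and repeat step 2.

We first show that step 2 is safe whichever later vertices are retained.

**PROPOSITION 3.** *If $A'$ replaces $A$, then*
$$G_{F\cup A\cup B}\preceq G_{F\cup A'\cup B}$$
*for every $B\subseteq\{\tau+1,\dots,\ell\}$ with $|B|\le q$.*

*Proof.* Put $D=G_{F\cup A\cup B}$. Let $\lambda$ map $A(i)$ to $A'(i)$ and fix all other vertices. By (3.2) it suffices to show $D\preceq G$ with this map. An $X$–$Y$ path of $G$ splits uniquely at $T\cup F$ into variable edges and source–sink paths of $H$. We put each variable edge $e$ into $C(e)$. It remains to account for each source–sink path exactly once. A vertex of $T\cup F$ is read as a source when it is the tail of an edge of $D$, and as a sink when it is the head.

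For an edge $(A(a),A(i))$, take all $A'(a)$–$A'(i)$ paths of $H$ with no interior vertex in $A'$. Equality of shapes ensures that the required edges of $D$ exist and have the right classes. For an edge with tail in $B$, take the paths that define it in $D$. Products of the first kind then give every path from a source to $A'(i)$ once. Products of the second kind give every path from $b\in B$ to a sink once. We still have to define $C$ on edges from early to late vertices.

An *exit path* is a path of positive length whose first vertex is early and whose other vertices are late. An exit path $\rho$ from $u$ to $b$ is *admissible* if $b$ is a sink or belongs to $B$, and there is an exit path $\rho^*$ from some $u^*\in Q(u)$ to $b$ that has no interior vertex in $B$ and satisfies $\operatorname{cl}(\rho^*)\ge\operatorname{cl}(\rho)$.

We claim that every exit path $\rho$ from $u$ to a sink $z$ has an admissible initial part, possibly $\rho$ itself. Suppose not. Let $S$ consist of the pairs $(b,\gamma)$ with $b\in B$ for which some exit path from $Q(u)$ to $b$, with no interior vertex in $B$, has class at least $\gamma$. Then $|S|\le2q$. Lift $\rho$ to $\hat H$ by recording the exact class of each initial part. The lift avoids $S$ and ends in $\hat z=(z,\operatorname{cl}(\rho))$.

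Every path from $Q(u)$ to $\hat z$ visits a vertex over $B$, since otherwise $\rho$ would be admissible. The first such vertex lies in $S$. So $S$ is a separator and $u$ is exposed, a contradiction.

Now let $\rho$ be an admissible path from $u$ to $b$ with no admissible proper initial part. Fix witnesses $u^*,\rho^*$ for it, and put $\theta=\theta_A(u^*)\in R_{A'}(u)$. For each path $\delta$ to $u$ whose first vertex $A'(a)$ is its only $(A',\theta)$-stop, put $\delta\rho$ into $C(A(a),b)$.

This respects condition 1. Indeed, there is a path of class $\theta(a)\ge\operatorname{cl}(\delta)$ from $A(a)$ to $u^*$ with no later vertex in $A$. Appending $\rho^*$ shows that $D$ has the edge $(A(a),b)$, with class at least $\operatorname{cl}(\delta\rho)$.

Finally, consider a source–sink path. It determines its last early vertex $u$. It determines the shortest admissible part $\rho$ starting at $u$, and hence $\theta$. Its part up to $u$ has a last $(A',\theta)$-stop, which determines $\delta$. What precedes $\delta$ and what follows $\rho$ are each generated once. Thus the whole path is generated exactly once. □

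The next two propositions show that step 2 keeps the catalogue small. Put
$$\eta=6(t+q)M(2M+1)(4q^2)!,\qquad c=qM^q(2M^q)^\eta .$$
Then $c\le2^{2^{t^{O(1)}}}$.

**PROPOSITION 4.** *Fix $F$ and $\tau$. Among nonempty sets $A_1<\dots<A_c$ of early vertices of $L\setminus F$, each of size at most $q-|F|$, some set replaces a later one.*

*Proof.* At least $(2M^q)^\eta$ of the sets have the same shape. Set aside the last of these, say $A$. Partition the earlier sets $A'$ according to the tuple $(\theta_{A'}(y))_{y\in A}$, which takes at most $M^q$ values. Keep a largest part and repeat. After renumbering we obtain $A_0<\dots<A_\eta$ of one shape. Write $\theta_i,R_i$ for $\theta_{A_i},R_{A_i}$. By (3.3),
$$R_i(y)=R_0(y)\qquad\text{whenever }i<l\text{ and }y\in A_l.\tag{3.4}$$

We claim that for every early vertex $u$,
$$R_i(u)\cap R_l(u)\subseteq R_0(u)\qquad(0<i<l).\tag{3.5}$$
Let $\theta\in R_l(u)\setminus R_0(u)$. Take a path from a source to $u$ with no $(A_0,\theta)$-stop. It has an $(A_l,\theta)$-stop $y$. This is not its source, so $y\in A_l$. Let $\rho$ be its part from $y$ to $u$. Obtain $\theta'$ from $\theta$ by changing all entries smaller than $\operatorname{cl}(\rho)$ to $-1$.

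For $j\in\{0,i\}$ the path $\rho$ avoids $A_j$. Hence a path $\pi$ to $y$ has an $(A_j,\theta')$-stop exactly when $\pi\rho$ has an $(A_j,\theta)$-stop. It follows that $\theta'\notin R_0(y)$. By (3.4), $\theta'\notin R_i(y)$, and so $\theta\notin R_i(u)$. This proves (3.5).

Call $u$ *special for $i$* if $\theta_i(u)\notin R_0(u)$. By (3.3) and (3.5), the types $\theta_i(u)$ for such $i$ are distinct. So each vertex is special for at most $M$ values of $i$.

Suppose that $A_0$ replaces none of $A_1,\dots,A_\eta$. For each $i$ choose an exposed vertex $u_i$, with its target $\hat z_i$ and separator $S_i$. There are at most $2(t+q)M$ possibilities for the pair $(\hat z_i,\theta_0(u_i))$. We may therefore keep $3(2M+1)(4q^2)!$ values of $i$ on which this pair is constant. Denote the common target by $\hat z$.

Draw an arc $l\to i$ if $l\ne i$ and $u_l$ is special for $i$. Outdegrees are at most $M$, so the underlying graph is $(2M+1)$-colorable. It has an independent set $I$ of size at least $3(4q^2)!$. For distinct $i,l\in I$ we have
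$$\theta_i(u_l)\in R_0(u_l)=R_0(u_i).$$
Thus $u_l$ lies in the set $Q(u_i)$ formed for $A=A_i$ and $A'=A_0$. Consequently, for $i,l\in I$, a $u_l$–$\hat z$ path avoiding $S_i$ exists exactly when $l=i$. This contradicts Proposition 2 with $p=2q$. □

**PROPOSITION 5.** *If step 2 of Algorithm 1 does not apply, then $|\mathcal A|\le c^{q^2}$.*

*Proof.* We begin with an observation. Suppose that $c^p$ sets have distinct minima, and each has between $1$ and $p$ elements up to $\tau$. Then there are $\tau'\le\tau$ and $c$ of the sets whose parts up to $\tau'$ are nonempty and ordered by $<$.

This is clear for $p=1$. For $p>1$, sort the sets by their minima and divide them into $c$ consecutive groups of size $c^{p-1}$. Let $\tau_j$ be the number just before the first minimum of group $j+1$, and let $\tau_c=\tau$. If every group $j$ contains a set that avoids $(\tau_j,\tau]$, choose these sets and $\tau'=\tau$. Otherwise, all sets of some group $j$ have between $1$ and $p-1$ elements up to $\tau_j$, and induction applies.

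Now regard the members of $\mathcal A$ as increasing sequences of length at most $q$. If every initial segment had fewer than $c^q$ possible next elements, there would be at most $c^{q^2}$ members. So if $\mathcal A$ is larger, there are $c^q$ members with a common initial segment $F$ and distinct next elements. Apply the observation to their remainders, with $p=q$ and $\tau=v$. Proposition 4 then shows that step 2 applies. □

**PROPOSITION 6.** *Algorithm 1 runs in time $2^{2^{t^{O(1)}}}|V|^{O(1)}$ and returns at most $c^{q^2}$ sets of size at most $q$. For every $W\subseteq L$ with $|W|\le q$, it returns a set $W'$ with $|W'|=|W|$ and $G_W\preceq G_{W'}$.*

*Proof.* By Proposition 5 the family never has more than $2c^{q^2}$ members. Each change in step 2 decreases the sum of all elements of all members. Hence there are at most $2c^{q^2}q\ell$ changes for each $v$. Each is found by trying all $W,W',F,\tau$. This gives the time bound.

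Fix $W$. After $v$ has been processed, some $W_v\in\mathcal A$ satisfies
$$|W_v|=|W\cap[1,v]|,\qquad G_W\preceq G_{W_v\cup(W\cap(v,\ell])}.$$
This holds for $v=0$. Step 1 carries it from $v-1$ to $v$. Step 2 maintains it by Proposition 3 and transitivity. Take $v=\ell$. □

### 3.3. Chain-Rule Programs.

**ALGORITHM 2 (folding for programs).** Compute $\mathcal A$. Return $G_{W'}$ for a set $W'\in\mathcal A$ that minimizes $\operatorname{opt}(G_{W'})$, breaking ties in favor of smaller sets.

**PROPOSITION 7.** *Let $W$ be the set of linear corners of the paid products of an optimal program for $G$. Then $\operatorname{opt}(G_W)\le\operatorname{opt}(G)$.*

*Proof.* Every value of the program is a sum of linear paths and of terms $\alpha h\beta$, where $\alpha,\beta$ are paths of class 0 and $h$ is a variable edge or the result of a paid product computed so far. This follows by induction: in a free product, either both factors consist of linear paths, or one factor has class 0 and can be distributed.

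Suppose that such a value $g$ has its ends in $T\cup W$. Each $h$ has its ends there too, so $(\alpha h\beta)^r=\alpha^rh^r\beta^r$. Thus $g^r$ can be computed for free in $G_W$ from the restrictions of the paid products computed so far.

Process the paid products in order. For $h=g_1g_2$, compute $h^r=g_1^rg_2^r$ with at most one paid product. The restrictions of the Jacobian entries are then available for free. □

*Proof of Theorem 2.* Take $W$ from Proposition 7. By (2.1), $|W|\le3\operatorname{opt}(G)\le t^3/2$. Proposition 6 gives $W'\in\mathcal A$ of the same size, and by (3.1)
$$\operatorname{opt}(G)\le\operatorname{opt}(G_{W'})\le\operatorname{opt}(G_W)\le\operatorname{opt}(G).$$
The first inequality holds for every member of $\mathcal A$. So Algorithm 2 returns a graph as required.

It remains to optimize over programs on a graph with at most $t+q$ vertices. There is no cancellation, so a value that contributes to the Jacobian has coefficients 0 and 1 only. There are $2^{2^{t^{O(1)}}}$ such values. Try all lists of at most $q$ paid products, and before and after each product close the set of available values under free operations. This takes time $2^{2^{t^{O(1)}}}$. □

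### 3.4. Face Elimination.

Face elimination needs an additional idea. Multiplying by a unit edge is free, but it can split a node of the line graph into copies that are then treated differently. Removing unit edges can therefore raise the optimum, as Section 4.2 shows. We compensate by supplying a bounded number of them.

For a graph $D$, obtain $D[d]$ by replacing each nonvariable edge with a path of $2d+1$ edges. The middle edge keeps the label and class. The $d$ edges on either side form a *chain* and have label 1 and class 0. Put
$$\omega=2^{t+q},\qquad\mu=2q\omega,\qquad d_0=2+(6\omega^\omega+1)^{4\omega+7\mu}.$$
A graph $D$ with at most $t+q$ vertices has at most $\omega$ paths from $X$ to $Y$, and inserting chains does not change their number.

**ALGORITHM 3 (folding for face elimination).**

(1) Compute $\mathcal A$.

(2) List all graphs $D$ with edge classes, on $T$ and at most $q$ further vertices, that represent $G_{W'}$ for some $W'\in\mathcal A$.

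(3) Choose a listed $D$ that minimizes $\operatorname{face}(D[d_0])$. Label it according to its representation, and return $D[d_0]$.

Consider a graph obtained from $D$ by inserting chains, possibly of different lengths. A complete relaxed sequence on it is *tame* if it has at most $\mu$ merges, and all merged nodes have both ends in $V(D)$.

**PROPOSITION 8.** *Let $W$ be the set of linear corners of the paid products of an optimal face elimination sequence for $G$. For $d\ge|V|$, the graph $G_W[d]$ has a tame sequence of cost at most $\operatorname{face}(G)$.*

*Proof.* Obtain $G^*$ from $G_W$ by replacing each edge $(a,b)$ with a private copy of the path $r(a,b)$. Free eliminations along the chains turn the line graph of $G_W[d]$ into that of $G^*$, with no larger classes: align the middle edge with an edge of maximum class in $r(a,b)$, and multiply away the surplus unit edges. So it suffices to treat $G^*$.

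Let $\phi:G^*\to G$ map each copy to its original. Every vertex of $T\cup W$ has exactly one preimage. We simulate the optimal sequence for $G$, read as a relaxed sequence. Each current node for $G^*$ has a *tag*, which is a current node for $G$. We maintain two properties.

(a) The map $\phi$ sends the ends of a node to the ends of its tag, and the class of a node is at most that of its tag.

(b) There is an arc from one node to another exactly when the first ends where the second starts and there is an arc between their tags.

Initially the tags are given by $\phi$. When two twins are merged for $G$, we only identify the two tags.

When $(g,h)$ is eliminated for $G$, we eliminate all faces with tags $(g,h)$ and give the products the tag $gh$. During these steps the predecessors of nodes tagged $g$ do not change, nor do the successors of nodes tagged $h$. Hence (a) and (b) hold afterward. If $g$ or $h$ is deleted, so are all nodes with that tag. By (a), a free product is simulated by free products.

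Before a paid product, all nodes tagged $g$ have the same ends, since the corners have unique preimages. By (b) they are twins. There are at most $\omega$ of them, because they account for different $X$–$Y$ paths. Merge them, and do the same for $h$. At most one face with tags $(g,h)$ remains, so at most one product is paid.

The resulting sequence is complete by (b). It has at most $2\omega\operatorname{face}(G)\le\mu$ merges, all between nodes with ends in $T\cup W$. □

To shorten the chains we adapt the crossing-sequence argument for one-tape machines [7].

**PROPOSITION 9.** *Let $D$ have at most $t+q$ vertices. If some $D[d]$ has a tame sequence of cost $K$, then $\operatorname{face}(D[d_0])\le K$.*

*Proof.* We show that any chain longer than $d_0$ can be shortened so that a tame sequence of cost $K$ still exists. Repetition makes all chains at most $d_0$ long. The line graph of the result is reached from that of $D[d_0]$ by free eliminations, and Proposition 1 finishes the proof.

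*States.* Consider the pairs $(\pi,e)$, where $\pi$ is an $X$–$Y$ path and $e$ is an edge of $\pi$. At any time each pair is accounted for by exactly one node. The resulting partition of the pairs determines the current line graph, since an arc joins two nodes exactly when they hold consecutive pairs of some path. Eliminating $(g,h)$ takes the paths that meet both nodes and moves their pairs in $g$ and $h$ to a new node. A merge unites two nodes.

Fix a chain $e_1,\dots,e_d$ with $d>d_0$. A node that meets the chain does so in a *tile*: a set of paths times an interval of chain edges. The tiles over $e_j$ give a partition $\mathcal P_j$ of the paths through the chain. A path has a *break* at an interior vertex of the chain if its two edges there lie in different tiles.

A step is *inner* if it is an elimination whose pivot is an interior vertex of the chain. All other steps are *outer*. An inner step is a *join* if its first factor covers $e_1$ and its second covers $e_d$, that is, if it removes the last break of its paths. Any other inner step has a factor within the chain and is free. An outer elimination splits at most one tile, which covers $e_1$ or $e_d$. A merge unites at most two tiles, both of full length.

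The *outer state* is the partition restricted to the pairs whose edge is not one of $e_2,\dots,e_{d-1}$. It determines whether an outer step is available, what it costs, and how it changes the outer state. This includes the test for twins with ends in $V(D)$, because all edges incident with $V(D)$ are retained in the outer state. The effect of an inner step on the outer state is determined by the changes of $\mathcal P_1$ and $\mathcal P_d$, unless the step is a join. The effect and cost of a join are determined by its set of paths and the outer state.

*Records.* Call a step *key* if it is a merge, a join, or changes $\mathcal P_1$ or $\mathcal P_d$. An inner step that is not key leaves the outer state unchanged. An outer step that is not key leaves the tiles unchanged.

Eliminations only refine $\mathcal P_j$, and a merge lowers its number of parts by at most one. So each $\mathcal P_j$ changes at most $\omega+2\mu$ times. There are at most $\omega$ joins, and hence at most $3\omega+5\mu$ key steps.

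The *record* of $e_j$ has one entry, in order of time, for each step that is key or changes $\mathcal P_j$. The entry states whether the step is key; whether it is outer, inner to the left of $e_j$, or inner to the right of $e_j$; and what $\mathcal P_j$ is afterward. There are at most $4\omega+7\mu$ entries, with at most $6\omega^\omega$ values each. Hence some $e_j,e_{j'}$ with $1<j<j'<d$ have the same record. Corresponding key entries refer to the same step. In particular, no key step has its pivot between $e_j$ and $e_{j'}$.

*Splicing.* Shorten the chain by identifying $e_j$ with $e_{j'}$ and deleting what lies between. The *left half* consists of the tiles restricted to $e_1,\dots,e_j$. The *right half* consists of those restricted to $e_{j'},\dots,e_d$. Round $i$ of the new sequence performs:

1. the outer steps and the inner steps to the left of $e_j$ that occur strictly between entries $i-1$ and $i$ of the record of $e_j$;
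2. the inner steps to the right of $e_{j'}$ that occur strictly between entries $i-1$ and $i$ of the record of $e_{j'}$;
3. the step of entry $i$, taken from the record of $e_{j'}$ if it is marked "right," and from that of $e_j$ otherwise.

Within parts 1 and 2 the original order is kept. A final round performs these two parts for the steps after the last entry.

We claim that after round $i$ the left half and the outer state are as they originally were after entry $i$ of $e_j$, and the right half is as it was after entry $i$ of $e_{j'}$.

An inner step in one half is determined by that half. It affects the other half only by splitting the tile over the common edge, and this split is determined by the change of the common partition. The inner steps in parts 1 and 2 do not change that partition, so they act independently on their own halves. An inner step in part 3 acts on its own half as before. It has the required effect on the other half because the records agree. The same reasoning applies to an outer elimination, which splits a tile from one end. A merge unites the same parts in both halves.

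The joins are also the same as before. The last break of a path was originally removed by a key step, and hence at a retained vertex. All its other retained breaks are still removed before that step, since key steps are entries of both records. The partitions $\mathcal P_1,\mathcal P_d$ change at the same key steps and in the same way. Therefore the outer state evolves as before, and every outer step is available when it is needed. This proves the claim by induction over the steps.

At the end no break and no outer face remains. The new sequence has the same merges and the same paid products. □

*Proof of Theorem 1.* Take $W$ from Proposition 8. By (2.1), $|W|\le q$. By Proposition 6 the graph $G_W$ is listed in step 2 of Algorithm 3. Propositions 8 and 9 give
$$\operatorname{face}(D[d_0])\le\operatorname{face}(G_W[d_0])\le\operatorname{face}(G)$$
for the chosen $D$. Since $D\preceq G_{W'}\preceq G$, the output has the Jacobian of $G$ and labels of the stated form. It has at most $(t+q)^2(2d_0+1)\le\Gamma(t)$ edges.

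In step 2 we try all maps $\lambda$ and all sums $C(e)$ with coefficients 0 and 1. This suffices, because a larger coefficient can occur only in products that vanish and may be lowered to 1. The search takes time $2^{2^{t^{O(1)}}}$.

In step 3 we compute a cheapest complete standard sequence by a shortest-path search over the states of Proposition 9. These are partitions of $2^{2^{t^{O(1)}}}$ pairs. For large enough $\kappa$, the searches in steps 2 and 3 take time at most $2^{\Gamma(t)}$. □

## 4. Case Studies.

### 4.1. A Linear Loop.

Let two nonlinear functions of one input initialize a state in $\mathbb R^2$. Multiply the state $N$ times by dense $2\times2$ matrices of nontrivial constants, and let one nonlinear elemental compute the output from the final state. There are no trivial edges, and every linear vertex has two predecessors and two successors. No rule of Algorithm 3 in [11], including its extensions, applies, so $4N+4$ edges remain. Here $t=6$. Both of our theorems give graphs of size independent of $N$.

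### 4.2. A Harmful Local Fold.

Proposition 1 of [11] states that back elimination of a trivial edge preserves optimality if the tail of the edge has a single successor. The following example contradicts it. No sum of trivial labels occurs, so the example is equally valid for the categories of [11].

Let $X=X_1\cup X_2$ and $Y=Y_1\cup Y_2$, where all four parts have $N$ elements. For $i=1,2$, the graph $G'$ has

- edges from every vertex of $X_i$ to $u,u_i,p_i$;
- the *middle edges* $(u,v)$, $(u_i,v)$, $(u,v_i)$, $(p_i,v_i)$, $(u_i,w_{3-i})$;
- edges from $v,v_i,w_i$ to every vertex of $Y_i$.

All labels are independent variables. Obtain $G$ by redirecting the edges from $X_i$ to $u$ to a new vertex $s_i$, and adding an edge $(s_i,u)$ with label 1. Thus $u=s_1+s_2$. Two applications of the rule turn $G$ into $G'$.

**PROPOSITION 10.** *We have $\operatorname{face}(G)\le8N^2+16N$ and $\operatorname{face}(G')\ge9N^2$. Hence the rule increases the optimum for $N>16$.*

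*Proof.* In $G$, eliminate $u$ for free. For each $i$, consider the six edges that now leave $s_i,u_i,p_i$. First eliminate their $4N$ faces with edges into $Y_{3-i}$. Four of the six nodes survive. Eliminate their $4N$ faces with edges from $X_i$, and merge all twins. Two faces remain for each pair $x\in X_i$, $y\in Y_j$. Their pivots are $v,v_i$ if $i=j$, and $s_i,u_i$ otherwise. Eliminating them gives the total $8N^2+16N$, and Proposition 1 applies.

In $G'$ every product is paid. For $x\in X_i$ and $y\in Y_j$, the middle edges on $x$–$y$ paths form the undirected path
$$u_i-v-u-v_i-p_i\quad(i=j),\qquad w_j-u_i-v-u-v_j\quad(i\ne j).$$
The pivots of the products with ends $x,y$ must cover these edges. So there are at least two such products. Call the pair *tight* if there are exactly two. The pivots of a tight pair are $v,v_i$ in the first case and $u_i,u$ in the second.

Let $\alpha_x$ be the time at which the face $((x,u),(u,v))$ is eliminated, and $\beta_y$ the time for $((u,v),(v,y))$. Use $\infty$ if the face is never eliminated. The earlier of these two steps fixes the bracketing of the path $x,u,v,y$. A tight pair therefore has $\alpha_x<\beta_y$ if $i=j$, and $\beta_y<\alpha_x$ otherwise.

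Choose $x_i\in X_i$ and $y_i\in Y_i$ for $i=1,2$. If all four pairs were tight, then
$$\alpha_{x_1}<\beta_{y_1}<\alpha_{x_2}<\beta_{y_2}<\alpha_{x_1},$$
which is impossible. There are $N^4$ such choices, and each pair belongs to $N^2$ of them. So at least $N^2$ of the $4N^2$ pairs need a third product. □

Circular dependencies as an obstacle to face elimination have been discussed by Zhou [13]. In this example the two unit edges break the cycle.

### 4.3. Repeated Doubling.

Suppose that only $\pm1$ counts as trivial, so that multiplying a variable by $1+1$ is paid. Let one variable edge with label $a$ be followed by $N$ stages, each consisting of a unit edge in parallel with a path of two unit edges. Then $t=3$. Forward mode computes the derivative $2^Na$ at cost zero.

In any accumulation of cost zero, variable values are multiplied only by $\pm1$. The coefficient of $a$ in such a value is therefore at most, in absolute value, the number of paths it accounts for. An equivalent graph with the same variable edge and cost zero must have at least $2^N$ paths, and so at least $N$ edges. A size bound in terms of $t$ is thus impossible under this convention. This is why we treat sums of trivial labels as trivial.

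## 5. Conclusion: Scope and Further Observations.

With additions and the resulting integer multiples free, the linear part of a computational graph can be folded to a size that depends only on the number of inputs, outputs, and variable edges, without raising the optimal cost. This holds for face elimination and for general chain-rule programs. For the latter, optimal accumulation is also fixed-parameter tractable in $t$.

The bounds are far too large for direct use, and we have not implemented the algorithms. The exchange test of Section 3.2 may be the most useful part in practice, since Proposition 3 holds for any budget $q$ of retained vertices.

Two questions remain open. The first is whether a size polynomial in $t$ can be reached in time polynomial in both $t$ and $|V|$. The second is whether Theorem 1 can be achieved by eliminations alone. Proposition 10 shows that such an algorithm would have to keep some unit edges that the local rules remove.
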